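# Muon-Once: The Full Muon Rate from a Single Amortized Orthogonalization

Claude

*Autonomous unpublished manuscript*

## Abstract

When a matrix is sharded across $K$ devices, Full Muon communicates the whole matrix at every step. Blockwise Muon communicates nothing, but its worst-case guarantee needs $K$ times as many steps. The known guarantees for periodic and triggered schemes reach the Full Muon rate only when a constant fraction of the steps are full.

We show that, for smooth star-convex objectives, one full update is enough for the entire run if it is spent one singular direction at a time. Our method, **Muon-Once**, attains the Full Muon rate up to a universal constant, and the ranks of all its global corrections sum to at most the smaller matrix dimension. The guarantee extends to stochastic gradients and to many matrices with independent decisions.

We also prove a lower bound for arbitrary randomized protocols in high dimension. Up to logarithms, $B$ communicated bits force a slowdown of exactly $\min\{K,1+n^2/B\}$ over $T\ge K$ steps on an $n\times n$ matrix. The same bound shows that no scalar trigger for full updates improves on the worst-case rate of a periodic schedule by more than a logarithmic factor.

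## 1 Introduction

Muon updates a weight matrix along the polar factor of its momentum (Jordan et al., 2024). Under tensor parallelism, this factor depends on data held by $K$ ranks. MuonBP computes it periodically and uses blockwise polar factors in between (Khaled et al., 2025). Muon-LoGo replaces the period by a scalar trigger for each matrix (Shen and Li, 2026). Both analyses give a harmonic rate, in which one full step is worth up to $K$ blockwise steps.

Shen and Li ask how much full orthogonalization is needed and study the question empirically. They leave two theoretical problems open. One is convergence when several matrices decide independently. The other is to replace an assumed pointwise calibration of the trigger by calibration on average over steps.

We determine the required amount for smooth convex and star-convex objectives. It does not grow with the horizon. Table 1 summarizes the result.

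| Method | Error after $T$ steps | Total communication |
|---|---|---|
| Full Muon | $LD^2/T$ | $Tn^2$ |
| Blockwise Muon | $KLD^2/T$ | $0$ |
| Best use of $P$ full updates and scalar monitors | $LD^2/(P+T/K)$ | $Pn^2$ |
| Muon-Once, $1\le s\le K$ | $sLD^2/T$ | $n^2/s$ |

*Table 1: Worst-case orders, up to logarithms, for one large $n\times n$ matrix and $T\ge K$. Here $L$ is the operator-norm smoothness and $D$ bounds the operator norm of a minimizer. We prove that the last two rows are optimal.*

The paper makes three contributions.

- We give a method whose corrections add up to at most one full update and whose rate matches Full Muon (Theorem 1). For this method, average calibration is proved rather than assumed, and convergence holds in the product space.
- For general nonconvex objectives with a Lipschitz Hessian, we obtain the Full Muon stationarity rate with a full-update ratio of $O(T^{-1/4})$ (Theorem 2).
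- We prove a lower bound that allows any memory, compression, error feedback, or trigger (Theorem 3). It yields the optimal trade-offs for both communication volume and the number of full updates.

## 2 Related Work

**Orthogonalized optimizers.** Muon with weight decay is a Frank–Wolfe method on the operator-norm ball (Jaggi, 2013; Pethick et al., 2025). Kovalev (2025) analyzes it for star-convex objectives. Clipping the singular values of a gradient or momentum matrix is also known (Yi, 2026; Liu et al., 2026), including with a truncated SVD of fixed rank (Yukhimchuk et al., 2026). We bound the total rank that ever needs to be clipped.

**Distributed orthogonalization.** Blockwise Muon is studied by Boreiko et al. (2025). The harmonic rate is due to Khaled et al. (2025), and Shen and Li (2026) extend it to adaptive switching. Dion communicates a low-rank factorization at every step (Ahn et al., 2025), and Nakamori et al. (2026) analyze a variant in a Ky Fan geometry. We keep the full operator geometry and let the correction rank vary.

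**Online learning.** Wang and Abernethy (2018) derive Frank–Wolfe and momentum methods from online learners. Garber and Kretzu (2022) use infeasible projections and charge separation-oracle calls to decreases in distance. They and Mhammedi (2022) note that a leading singular vector gives cheap access to the operator-norm ball. Our potential argument builds on these ideas, but uses the lower bound on the objective to limit the corrections. Theorem 2 uses the online-to-nonconvex conversion of Cutkosky et al. (2023), which Jiang et al. (2026) apply to matrices.

**Lower bounds.** Guzmán and Nemirovski (2015) prove that $LD^2/T$ is optimal up to a logarithm. Diakonikolas and Guzmán (2019) extend this to randomized algorithms. From these works we take the smoothed maximum of shifted linear forms, disjoint supports, and a norm term that neutralizes distant queries. Their bounds do not involve communication. Chen et al. (2017) bound the number of rounds for feature-partitioned problems in Euclidean geometry.

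## 3 Background and Motivation

The parameter is $X=(X^1,\dots,X^J)$ with $X^i\in\mathbb R^{m_i\times n_i}$. The columns of each matrix are divided among $K$ ranks. We use the norm $\|X\|=\max_i\|X^i\|_{\rm op}$. Its dual $\|\cdot\|_*$ is the sum of the nuclear norms. The objective $f$ is $L$-smooth if
$$\|\nabla f(X)-\nabla f(X')\|_*\le L\|X-X'\|.$$
It is star-convex if it has a minimizer $X_\star$, with value $f_\star$, such that $\langle\nabla f(X),X-X_\star\rangle\ge f(X)-f_\star$ for all $X$. We start at $X_1=0$ and assume $\|X_\star\|\le D$.

Let $Q=\sum_i m_in_i$ and $w_i=\max\{m_i,n_i\}$. Define the dual pair of Euclidean norms
$$|X|^2=\frac1Q\sum_i w_i\|X^i\|_F^2,\qquad |G|_*^2=Q\sum_i\frac{\|G^i\|_F^2}{w_i},$$
where $\|\cdot\|_F$ is the Frobenius norm. Then $|X|\le\|X\|$.

A stochastic gradient is $G_t=\nabla f(X_t)+\xi_t$, where $\xi_t$ has mean zero given the past and $\mathbb E|\xi_t|_*^2\le\sigma^2$. For one matrix, $\sigma^2$ bounds $\min\{m,n\}$ times the Frobenius variance, as in standard Muon analyses.

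**Baseline rates.** Consider the weight-decay update
$$X_{t+1}=(1-\gamma_t)X_t+\gamma_tZ_t,\qquad\gamma_t=\frac2{t+1}.\tag{1}$$
Smoothness and star-convexity give
$$f(X_{t+1})-f_\star\le(1-\gamma_t)(f(X_t)-f_\star)+\gamma_t\langle\nabla f(X_t),Z_t-X_\star\rangle+\tfrac{L\gamma_t^2}2\|Z_t-X_t\|^2.$$
Set $\Phi_t=\frac{t(t-1)}2(f(X_t)-f_\star)$, so that $\Phi_1=0$. Multiplying by $t(t+1)/2$ gives
$$\Phi_{t+1}\le\Phi_t+t\langle\nabla f(X_t),Z_t-X_\star\rangle+L\|Z_t-X_t\|^2.\tag{2}$$

With exact gradients, Full Muon takes $Z_t=-D\operatorname{Polar}(\nabla f(X_t))$ for each matrix. The inner product in (2) is then nonpositive, and the error after $T$ steps is at most $8LD^2/(T+1)$. Blockwise polar factors also make the inner product nonpositive. However, they only satisfy $\|Z_t\|\le\sqrt KD$, and the bound becomes $8KLD^2/(T+1)$.

**What a monitor must detect.** Suppose every shard has orthonormal columns. If the shards span orthogonal subspaces, the blockwise and full polar factors agree. If the shards are identical, the two factors differ by $\sqrt K-1$ in operator norm. The singular values of the shards cannot separate these cases.

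Inequality (2) shows that closeness to the full polar factor is not required. It suffices to keep $\|Z_t\|=O(D)$ and to control the *sum* of the inner products.

## 4 Method

### 4.1 Global spectral-norm monitor

Let $Y=[Y_1,\dots,Y_K]$ be a sharded matrix with $m$ rows. The ranks draw a common uniformly random unit vector $x_0\in\mathbb R^m$. For $j=0,\dots,\ell-1$, one all-reduce computes
$$y_j=\sum_kY_kY_k^\top x_j,\qquad x_{j+1}=y_j/\|y_j\|_2,$$
with $x_{j+1}=x_j$ if $y_j=0$. The monitor returns $\lambda=\max_j\|y_j\|_2$ and a vector $u=x_j$ attaining the maximum. The answer is *valid* if
$$0.9\|Y\|^2\le\lambda\le1.01\|Y\|^2,\qquad\|Y^\top u\|_2\ge0.89\|Y\|.\tag{3}$$

### 4.2 Low-rank correction

Fix a radius $R$. Let $\operatorname{clip}$ reduce every singular value above $2R$ to $2R$. The routine $\operatorname{Correct}(W)$ has four steps.

1. Set $Y=W$, and let $V$ be a matrix with no columns.
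2. Run the monitor on $Y$. If $\lambda<40R^2$, go to step 4.
3. Orthonormalize $u$ against $V$ and append it to $V$. Set $Y=(I-VV^\top)W$ and return to step 2.
4. Gather $\Omega=V^\top W$. Return $Z=Y+V\operatorname{clip}(\Omega)$ and the number $r$ of columns of $V$.

When $r=0$, the routine returns $W$ and gathers nothing.

### 4.3 Update rule

**Algorithm 1 (Muon-Once).** Set $X_1=Z_0=0$. For $t=1,\dots,T$:

1. For each matrix, compute locally $W_t^i=Z_{t-1}^i-\eta a_t(Q/w_i)G_t^i$.
2. For each matrix separately, compute $(Z_t^i,r_{t,i})=\operatorname{Correct}(W_t^i)$.
3. Update the parameter. In *decay mode*, $a_t=t$ and $X_{t+1}$ is given by (1). In *plain mode*, $a_t=1$ and $X_{t+1}=X_t+Z_t$.

The matrix $Z_t$ is a momentum buffer. Each correction is written into the buffer, so it also benefits later steps.

A run makes at most $2TQ$ monitor calls. By Lemma 1, some $\ell=O(\log(2TQ/\delta))$ makes all answers valid with probability $1-\delta$. We state Proposition 1 and Theorems 1 and 2 for the run in which any invalid answer is replaced by an exact one. The actual run coincides with it with probability $1-\delta$.

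### 4.4 Communication mechanisms

Define
$$\rho_t=\frac1Q\sum_iw_ir_{t,i},\qquad\operatorname{Cost}(T)=\sum_{t=1}^T\rho_t.$$
A full-rank correction of every matrix has $\rho_t=1$. Thus $\operatorname{Cost}(T)$ counts full updates, and $\operatorname{Cost}(T)/T$ extends the size-weighted full-update ratio of Shen and Li (2026).

One call to $\operatorname{Correct}$ communicates $\ell m_i(r+1)+rn_i$ logical elements. The whole run, including monitoring, therefore communicates at most
$$(\ell+1)\,Q\operatorname{Cost}(T)+\ell\,T\sum_im_i\tag{4}$$
elements. Full Muon communicates $TQ$.

## 5 Theoretical Analysis

Appendix A states three auxiliary lemmas, and Appendix B contains all proofs. The letters $c$ and $C$ denote positive universal constants.

### 5.1 Calibration on average

**Proposition 1 (Amortized calibration).** For arbitrary $G_t$ and every $U$ with $\|U\|\le R$,
$$\eta a_t\langle G_t,Z_t-U\rangle+R^2\rho_t\le\tfrac12|Z_{t-1}-U|^2-\tfrac12|Z_t-U|^2-\tfrac12|Z_t-Z_{t-1}|^2.$$

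The first two terms on the right telescope. One potential therefore controls both the average quality of the directions and the communication.

### 5.2 Convergence

**Theorem 1 (One orthogonalization suffices).** Let $f$ be $L$-smooth and star-convex, with $\|X_\star\|\le D$. Fix $s\ge1$ and run decay mode with
$$R=\sqrt s\,D,\qquad\eta=\min\Big\{\frac1{392\,sLT},\ \frac D{\sigma T^{3/2}}\Big\}.$$
With exact gradients,
$$f(X_{T+1})-f_\star\le\frac{784\,sLD^2}T,\qquad\operatorname{Cost}(T)\le\frac1s.$$
With stochastic gradients,
$$\mathbb Ef(X_{T+1})-f_\star\le\frac{1176\,sLD^2}T+\frac{3\sigma D}{\sqrt T},\qquad\mathbb E\operatorname{Cost}(T)\le\frac3{2s}.$$

The constants do not depend on $K$, $J$, or the matrix shapes. For one $m\times n$ matrix, exact gradients, and $s=1$, the cost bound reads $\sum_tr_t\le\min\{m,n\}$.

Without star-convexity, split the run into consecutive windows $I$ of $H$ steps, where $H$ divides $T$. Let $\bar X_I$ and $\bar G_I$ be the averages of $X_t$ and $\nabla f(X_t)$ over $I$.

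**Theorem 2 (Nonconvex objectives).** Let $f$ be $L$-smooth with $f(0)-\inf f\le\Delta$. For $R>0$, put
$$\varepsilon=\frac\Delta{RT}+LR+\frac\sigma{\sqrt H}.$$
Plain mode with $\eta=R/(\varepsilon H)$ satisfies
$$\mathbb E\operatorname*{avg}_I\|\bar G_I\|_*\le58\,\varepsilon,\qquad\frac{\mathbb E\operatorname{Cost}(T)}T\le\frac{58}H.$$
If the Hessian is $\Lambda$-Lipschitz in the same geometry, then also $\|\nabla f(\bar X_I)-\bar G_I\|_*\le25\Lambda R^2H^2$.

For $\sigma=0$, take $R=\sqrt{\Delta/(LT)}$ and $H$ of order $(L^3T/(\Lambda^2\Delta))^{1/4}$, assuming this lies in $[1,T]$. Some $\bar X_I$ then has gradient norm $O(\sqrt{L\Delta/T})$, which is the Full Muon guarantee. The full-update ratio is $O((\Lambda^2\Delta/(L^3T))^{1/4})$.

### 5.3 Communication lower bound

Consider one $n\times n$ matrix, with $n/K$ columns on each of $K\ge2$ ranks. A *$(T,P,B)$-protocol* has $T$ rounds, each of the following form.

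1. Each rank chooses its shard of a query $X_t$.
2. Each rank receives $f(X_t)$ and its own shard of $\nabla f(X_t)$.
3. A coordinator, who sees all coins, queries, and replies, broadcasts a binary string.

The coordinator may adaptively declare at most $P$ rounds to be *synchronizations*, in which the string has unlimited length. The strings in all other rounds have total length at most $B$. After round $T$, each rank outputs its shard of $X_{T+1}$. Coins are shared, and computation and memory are unlimited. The coordinator can simulate any collective at the cost of its logical output size.

Exact real replies would form an uncounted channel of infinite capacity, so we use finite precision. Queries have norm at most $2^nD$. An *admissible oracle* may err by $2^{-n}LD^2$ in the value and by $2^{-n}LD$ in the gradient, measured in nuclear norm.

**Theorem 3 (Lower bound).** Let $2\le s\le K$ and $0\le P\le T$ be integers, and let $\zeta\ge1$. Suppose
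$$n\ge CK\zeta^4T^7,\qquad B\le\frac{c\,n^2}{s\zeta^2(P+1)^3},$$
and put $\Theta=(1+P+T/s)\log(2\zeta T)$. For every $(T,P,B)$-protocol there are a convex $L$-smooth $f$ and an admissible oracle with the following properties. The function has a minimizer of norm at most $D$, and $f(0)-f_\star\le LD^2/\Theta$. With probability at least $0.9$, every $t\le T+1$ satisfies:

(a) $f(X_t)-f_\star\ge cLD^2/\Theta$;

(b) if $\|X_t\|\le c\zeta D$, then $\|\nabla f(X_t)\|_*\ge cLD/\Theta$.

Let $\mathcal E(T,P,B)$ be the infimum of the errors $f(X_{T+1})-f_\star$ that a $(T,P,B)$-protocol can guarantee with probability $1/2$. The guarantee must hold for every admissible oracle and every convex $L$-smooth $f$ with a minimizer of norm at most $D$.

**Corollary 1 (Optimal communication volume).** Let $n\ge CKT^7$ and $\kappa(B)=\min\{K,\,T,\,1+n^2/B\}$. Then
$$\frac{c\,\kappa(B)}{\log(2T)}\cdot\frac{LD^2}T\ \le\ \mathcal E(T,0,B)\ \le\ C\,\kappa\Big(\frac B{\log^2n}\Big)\cdot\frac{LD^2}T.$$

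**Corollary 2 (Optimal use of full updates).** Let $n\ge CKT^7$, $P\le T$, and $B\le nT$. Then
$$\frac{cLD^2}{(1+P+T/K)\log(2T)}\ \le\ \mathcal E(T,P,B)\ \le\ \frac{CLD^2}{1+P+T/K}.$$

The upper bounds use only standard collectives and also hold for star-convex objectives.

## 6 Analysis

### 6.1 Why Is One Update Enough?

For one $n\times n$ matrix, the buffer starts at squared Frobenius distance at most $nD^2$ from $X_\star$. Each corrected direction removes at least $2R^2$ from this squared distance. Gradient steps can increase it again. By (2), their net effect is limited by the curvature, because the objective cannot fall below $f_\star$. The step size makes this allowance equal to the initial budget, which leaves room for $n/s$ corrected directions.

The same count bounds the arithmetic. With $s=1$ and exact gradients, the optimizer performs $O(\ell n^2(T+n))$ operations in total. Dense orthogonalization at every step performs order $Tn^3$.

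### 6.2 Can a Better Trigger Help?

Corollary 2 covers every rule that exchanges at most $n$ bits per step to decide when to gather the matrix. When $K$ is large compared with $\log T$, any such rule needs $\Omega(T/\log T)$ full updates to attain the Full Muon rate. The saving of Muon-Once therefore comes from making corrections of small rank.

The conclusion also holds for stationarity. With the worst-case block smoothness $KL$, the bound of Khaled et al. (2025) and Shen and Li (2026) for $P$ full steps is
$$\min_t\|\nabla f(X_t)\|_*\le\sqrt{\frac{2L\Delta}{P+(T-P)/K}}.$$
Apply Theorem 3(b) with $s=K$ and $D^2=\Delta\Theta/L$. It gives the lower bound $c\sqrt{L\Delta/\Theta}$ for all iterates in the ball of radius $c\zeta D$. Taking $\zeta$ polynomial in $K$ and $T$ changes only the logarithm and the required dimension. For $T\ge K$, the harmonic bound is thus optimal up to a logarithm among such rules with polynomially bounded iterates.

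### 6.3 Why Gradients Cannot Replace Communication

A gradient query couples the shards, so the oracle itself carries information between ranks. The hard instance limits this channel. Random vectors are shared by $s$ teams of ranks, and each team initially sees half of the entries of each vector. Progress requires correlation with the unseen halves. A query reveals those halves for only one hidden class of vectors in each stage of the construction.

The linear forms that reveal them are aligned across teams, so their Lipschitz constant is $s^{-1/2}$. The objective can therefore switch among $s$ times as many forms at the same smoothness. This produces the term $T/s$ in Theorem 3.

## 7 Conclusion

For smooth convex and star-convex objectives in high dimension, the communication needed for the Full Muon rate is that of one matrix, up to logarithms. A fraction $1/s$ of one matrix costs a factor $s$ in the rate, until the blockwise factor $K$ is reached. Low-rank corrections of a momentum buffer attain this trade-off. Switching between local and full updates cannot beat the harmonic rate in the worst case, up to a logarithm.

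## 8 Limitations

The results concern worst-case rates, and we report no experiments. The constants are not optimized, and the step sizes use the problem parameters. We count communication volume, not latency. The monitor uses $\ell$ sequential all-reduces per call, and its cost in (4) can dominate once $T$ exceeds the matrix dimensions.

The one-update guarantee requires star-convexity. Under smoothness alone, Theorem 2 controls averaged gradients, and we do not prove that its communication is optimal. The lower bound requires a large dimension and loses a logarithm, so it is informative mainly when $K$ is large.

## References

- K. Ahn et al. 2025. Dion: Distributed orthonormalized updates. arXiv:2504.05295.
- K. Ball, E. Carlen, and E. Lieb. 1994. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae* 115.
- V. Boreiko, Z. Bu, and S. Zha. 2025. Towards understanding orthogonalization in Muon.
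- Z. Chen, L. Luo, and Z. Zhang. 2017. Communication lower bounds for distributed convex optimization: Partition data on features. arXiv:1612.00599.
- A. Cutkosky, H. Mehta, and F. Orabona. 2023. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*.
- J. Diakonikolas and C. Guzmán. 2019. Lower bounds for parallel and randomized convex optimization. arXiv:1811.01903.
- D. Garber and B. Kretzu. 2022. New projection-free algorithms for online convex optimization with adaptive regret guarantees. arXiv:2202.04721.
- C. Guzmán and A. Nemirovski. 2015. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity* 31.
- M. Jaggi. 2013. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*.
- R. Jiang, Z. Mhammedi, M. Mohri, and A. Mokhtari. 2026. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232.
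- K. Jordan et al. 2024. Muon: An optimizer for hidden layers in neural networks.
- A. Khaled, K. Ozkara, T. Yu, M. Hong, and Y. Park. 2025. MuonBP: Faster Muon via block-periodic orthogonalization. arXiv:2510.16981.
- D. Kovalev. 2025. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645.
- Z. Liu, M. Wang, and L. Luo. 2026. Musec: Momentum spectral clipping for stable Muon-type training. arXiv:2609.11655.
- Z. Mhammedi. 2022. Efficient projection-free online convex optimization with membership oracle. arXiv:2111.05818.
- T. Nakamori et al. 2026. Orth-Dion: Eliminating geometric mismatch in distributed low-rank spectral optimization. arXiv:2605.16341.
- T. Pethick et al. 2025. Training deep learning models with norm-constrained LMOs. arXiv:2502.07529.
- J. Shen and X. Li. 2026. Muon-LoGo: Local orthogonalization with on-demand global corrections. arXiv:2611.39929.
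- R. Vershynin. 2018. *High-Dimensional Probability*. Cambridge University Press.
- J.-K. Wang and J. Abernethy. 2018. Acceleration through optimistic no-regret dynamics. *NeurIPS*.
- A. Yi. 2026. MuCon: Clipped Muon updates for LLM training. arXiv:2605.26459.
- A. Yukhimchuk, M. Kolar, M. Takáč, and S. Choudhury. 2026. Gradient clipping beyond vector norms: A spectral approach for matrix-valued parameters. arXiv:2605.11838.

## A Auxiliary Theoretical Results

**Lemma 1 (Monitor accuracy).** Let $0<\delta<1$ and $\ell>\log_{1.1}(\sqrt m/\delta)$. The monitor is valid with probability at least $1-\delta$. This remains true if each $y_j$ has an error of Euclidean norm at most $\delta\|Y\|^2/(100\sqrt m)$.

**Lemma 2 (Gain from a correction).** With valid monitor answers, the output $(Z,r)$ of $\operatorname{Correct}(W)$ satisfies $\|Z\|\le7R$ and
$$\langle W-Z,Z-U\rangle\ge R^2r\qquad\text{whenever }\|U\|\le R.$$

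**Lemma 3 (A local smooth maximum).** Let $p\ge2$, $q=p/(p-1)$, $d\le2^p$, and $\tau>0$. For $z\in\mathbb R^d$, define
$$\varphi_\tau(z)=\max\Big\{\langle w,z\rangle-\frac\tau2\|w\|_q^2:\ w\ge0,\ \sum_jw_j=1\Big\}.$$

1. The function $\varphi_\tau$ is convex and nondecreasing, and $\max_jz_j-\tau/2\le\varphi_\tau(z)\le\max_jz_j$.
2. Its gradient is the unique maximizer $w$, which is $(4p/\tau)$-Lipschitz from $\ell_\infty$ to $\ell_1$.
3. If $z_j<\max_lz_l-\tau$, then $w_j=0$. Deleting such coordinates changes neither the value nor the other weights.

## B Proofs

### B.1 Proof of Lemma 1

The case $Y=0$ is trivial, so normalize $\|Y\|=1$. Let $\alpha_j$ be the absolute inner product of $x_j$ with a fixed top left singular vector. A coordinate of a uniform unit vector lies in $[-a,a]$ with probability at most $a\sqrt m$. Hence $\alpha_0\ge\delta/\sqrt m$ with probability at least $1-\delta$.

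On this event, suppose every $\|y_j\|_2$ is below $0.9$. Induction gives $\alpha_{j+1}\ge0.99\alpha_j/0.9=1.1\alpha_j$. Then $\alpha_\ell>1$, which is impossible. Thus $\lambda\ge0.9$. Each error has norm at most $0.01$, so $\lambda\le1.01$ and $\|Y^\top u\|_2\ge\|YY^\top u\|_2\ge0.89$. ∎

### B.2 Proof of Lemma 2

At termination, (3) gives $\|Y\|^2\le40R^2/0.9<45R^2$. The two summands of $Z$ have orthogonal column spaces, so $\|Z\|^2\le45R^2+4R^2$. If $r=0$, the second claim is trivial. Assume $r\ge1$.

We first bound $\|\Omega\|_*$ from below. Let $d_j$ be the norm of the residual $Y$ just before the $j$th column of $V$ is added. Then $d_1\ge\dots\ge d_r\ge6R$.

That residual is annihilated on the left by the earlier columns of $V$. Orthonormalizing $u$ against them therefore does not decrease $\|Y^\top u\|_2$, and row $j$ of $\Omega$ has norm at least $0.89d_j$. The submatrix $\Omega_{\ge j}$ of rows $j,\dots,r$ is a compression of the same residual, so $\|\Omega_{\ge j}\|\le d_j$.

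Put $\mu_j=d_j^{-2}$, $\mu_0=0$, and $\Psi=\operatorname{diag}(\mu_1,\dots,\mu_r)\Omega$. Summation by parts gives
$$\Psi^\top\Psi=\sum_j(\mu_j^2-\mu_{j-1}^2)\,\Omega_{\ge j}^\top\Omega_{\ge j}.$$
Since $\mu_j$ is nondecreasing,
$$\|\Psi\|^2\le\sum_j\frac{\mu_j^2-\mu_{j-1}^2}{\mu_j}\le2\mu_r\le\frac2{36R^2}.$$
Also $\langle\Omega,\Psi\rangle\ge0.89^2r$. Duality yields
$$\|\Omega\|_*\ge\frac{6\cdot0.89^2}{\sqrt2}Rr\ge3.3Rr.\tag{5}$$

Let $\Gamma=\Omega-\operatorname{clip}(\Omega)$. Then $W-Z=V\Gamma$ and $\|\Gamma\|_*\ge\|\Omega\|_*-2Rr\ge Rr$. Because $V^\top Y=0$,
$$\langle V\Gamma,Z\rangle=\langle\Gamma,\operatorname{clip}(\Omega)\rangle=2R\|\Gamma\|_*.$$
Finally, $\langle V\Gamma,U\rangle\le R\|\Gamma\|_*$. Subtracting proves the claim. ∎

### B.3 Proof of Lemma 3

Part 1 follows from the definition and $0\le\|w\|_q\le1$.

For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex in $\ell_q$ (Ball et al., 1994). Since $\|\cdot\|_1\le d^{1/p}\|\cdot\|_q\le2\|\cdot\|_q$, the regularizer is $\tau/(4p)$-strongly convex in $\ell_1$. Conjugate duality gives part 2.

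On the simplex, the partial derivatives of $\frac12\|w\|_q^2$ lie in $[0,1]$. If $z_j<\max_lz_l-\tau$ and $w_j>0$, moving a little mass from $j$ to a largest coordinate increases the objective. Hence $w_j=0$. The maximizer remains feasible after such coordinates are deleted, which proves part 3. ∎

### B.4 Proof of Proposition 1

Let $(\cdot,\cdot)$ be the inner product of $|\cdot|$. The definition of $W_t$ gives
$$\eta a_t\langle G_t,Z_t-U\rangle=(Z_{t-1}-Z_t,\,Z_t-U)-(W_t-Z_t,\,Z_t-U).$$
The first inner product on the right equals the right side of the proposition. Lemma 2, applied to each matrix, bounds the second from below by $Q^{-1}\sum_iw_iR^2r_{t,i}=R^2\rho_t$. ∎

We record a version for the true gradient. Young's inequality gives
$$-\eta a_t\langle\xi_t,Z_t-Z_{t-1}\rangle\le\tfrac12\eta^2a_t^2|\xi_t|_*^2+\tfrac12|Z_t-Z_{t-1}|^2.$$
Hence, on every sample path and for all $\|U\|\le R$,
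$$a_t\langle\nabla f(X_t),Z_t-U\rangle+\frac{R^2}\eta\rho_t\le\frac{|Z_{t-1}-U|^2-|Z_t-U|^2}{2\eta}-a_t\langle\xi_t,Z_{t-1}-U\rangle+\frac{\eta a_t^2}2|\xi_t|_*^2.\tag{6}$$

### B.5 Proof of Theorem 1

Lemma 2 and (1) give $\|Z_t\|,\|X_t\|\le7R$. Add (2) and (6) with $U=X_\star$, and sum over $t$. The terms $\langle\xi_t,Z_{t-1}-X_\star\rangle$ have mean zero, and $|X_\star|\le D$. Therefore
$$\mathbb E\Phi_{T+1}+\frac{R^2}\eta\mathbb E\operatorname{Cost}(T)\le\frac{D^2}{2\eta}+196LR^2T+\frac{\eta\sigma^2T^3}2.\tag{7}$$

By the choice of $\eta$, each term on the right is at most $D^2/(2\eta)$. Both terms on the left are nonnegative. Thus $\mathbb E\operatorname{Cost}(T)\le3D^2/(2R^2)=3/(2s)$, and
$$\mathbb Ef(X_{T+1})-f_\star\le\frac{3D^2}{\eta T^2}\le\frac{1176\,sLD^2}T+\frac{3\sigma D}{\sqrt T}.$$
With exact gradients, (7) holds without expectations and its right side equals $D^2/\eta$. This gives the other two bounds. ∎

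### B.6 Proof of Theorem 2

Smoothness and $\|Z_t\|\le7R$ give
$$-\Delta\le\sum_t\langle\nabla f(X_t),Z_t\rangle+25LR^2T.$$
On window $I$, apply (6) with $U_I=-R\operatorname{Polar}(\bar G_I)$, taken matrix by matrix. Then
$$\sum_{t\in I}\langle\nabla f(X_t),U_I\rangle=-RH\|\bar G_I\|_*.$$
The telescoping terms contribute at most $(8R)^2/(2\eta)$ per window. The terms $\langle\xi_t,Z_{t-1}\rangle$ have mean zero. The comparator depends on the noise, but
$$\mathbb E\Big\langle\sum_{t\in I}\xi_t,U_I\Big\rangle\le R\,\mathbb E\Big|\sum_{t\in I}\xi_t\Big|_*\le R\sigma\sqrt H.$$
Summing over windows and dividing by $RT$ gives
$$\mathbb E\operatorname*{avg}_I\|\bar G_I\|_*+\frac R\eta\cdot\frac{\mathbb E\operatorname{Cost}(T)}T\le\frac\Delta{RT}+25LR+\frac{32R}{\eta H}+\frac\sigma{\sqrt H}+\frac{\eta\sigma^2}{2R}.$$
Since $R/\eta=\varepsilon H$, the right side is at most $58\varepsilon$. Both bounds follow.

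For the last claim, expand $\nabla f(X_t)$ around $\bar X_I$ and average over the window. The linear terms cancel. Each remainder is at most $\frac\Lambda2(7RH)^2$. ∎

### B.7 Proof of Theorem 3

Notation introduced in this proof is local to it. Decreasing $s$ by one if necessary changes only constants, so assume $s$ is even. We may also assume that the protocol respects its budgets and its query range on every sequence of replies. Set
$$N=2P+1,\qquad A=\Big\lceil\frac{T+1}{P+1}\Big\rceil,\qquad M=\lceil30000\,\zeta NA\rceil,$$
$$\tau=\frac1{100N},\qquad\theta=\frac\tau{12A},\qquad p=\lceil\log_2(NM)\rceil,\qquad E=M\Big\lfloor\frac n{2sNM}\Big\rfloor.$$
Then $T+1\le NA\le8T$, $M=O(\zeta T)$, $p=O(\log(2\zeta T))$, and $E\ge n/(4sN)$.

**Step 1: the objective.** Form $s$ disjoint teams of $\lfloor K/s\rfloor$ ranks. Each team holds at least $n/(2s)\ge NE$ columns. Label $NE$ columns of team $k$ as $X_{kie}$, with *stage* $i\in[N]$ and *slot* $e\in[E]$. The objective ignores all other columns.

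For each stage $i$, draw the following data independently.

- For each slot $e$, draw a uniform vector $v_{ie}\in\{\pm n^{-1/2}\}^n$.
- For each odd $k$ and each slot $e$, draw a uniform subset $I_{kie}\subseteq[n]$. Let $I_{k+1,i,e}$ be its complement.
- Draw a uniform ordered partition of $[E]$ into $M$ equal *classes* $S_{i1},\dots,S_{iM}$.

Let $b_{kie}$ agree with $v_{ie}$ on $I_{kie}$ and vanish elsewhere. Put $h_{kie}=v_{ie}-b_{kie}$. These are the seen and unseen halves for team $k$. Define
$$x_i=\operatorname*{avg}_{k,e}\langle b_{kie},X_{kie}\rangle,\qquad y_{ij}=\operatorname*{avg}_{k,\ e\in S_{ij}}\langle v_{ie},X_{kie}\rangle,\qquad\nu=\Big(1+\operatorname*{avg}_{k,i,e}\|X_{kie}\|_2^p\Big)^{1/p}.$$
Before rescaling, the objective is
$$F_i=\varphi_\theta\big((y_{ij}-2\theta j)_{j\le M}\big)-x_i,\qquad f=\varphi_\tau\Big((F_i-3\tau i)_{i\le N},\ -\tfrac14,\ 5\nu-11\zeta\Big).$$
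We call the last two arguments the *floor* and the *gate*.

A class contains a fraction $1/(NM)\ge2^{-p}$ of the labelled columns. Hence
$$\text{the root mean square of }\|X_{kie}\|_2\text{ over any union of classes is at most }2\nu.\tag{8}$$
In particular, $|x_i|,|y_{ij}|\le2\nu$ and $F_i\le4\nu$.

**Step 2: smoothness and the minimizer.** The function $f$ is convex by Lemma 3. The same lemma gives a composition rule. If every argument of $\varphi_\tau$ is $a$-Lipschitz and $a'$-smooth, the composition is $(4pa^2/\tau+a')$-smooth.

Since $\|\operatorname{avg}_kX_{kie}\|_2\le\|X\|/\sqrt s$, each $y_{ij}$ is $s^{-1/2}$-Lipschitz. Thus $F_i$ is $2$-Lipschitz and $4p/(\theta s)$-smooth.

The function $\nu$ is convex and $1$-Lipschitz. By Hölder's inequality, its second derivative in a direction of operator norm one is at most
$$(p-1)\nu^{1-p}\operatorname{avg}\|X_{kie}\|_2^{p-2}\le(p-1)/\nu\le p.$$
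The smoothness of $f$ is therefore at most
$$\frac{100p}\tau+\frac{4p}{\theta s}+5p\le C_1\Theta$$
for a universal $C_1\ge1$.

Let $X_\star$ have labelled columns $b_{kie}-h_{kie}$ and zeros elsewhere. Paired teams have opposite columns. Consequently
$$y_{ij}(X_\star)=0,\qquad x_i(X_\star)=\tfrac12,\qquad\nu(X_\star)\le2.\tag{9}$$
Only the floor has weight at $X_\star$, so $f(X_\star)=-\frac14-\frac\tau2$. By Lemma 3, this is the minimum. Since $f(0)\le0$, we have $f(0)-f_\star\le1$.

The labelled columns of $X_\star$ in odd teams have independent uniform entries $\pm n^{-1/2}$. A matrix of independent signs with both dimensions at most $n$ has norm $O(\sqrt n)$ with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.4.5). Hence $\|X_\star\|\le C_0$ with probability at least $0.99$, for a universal $C_0\ge1$.

**Step 3: the oracle.** The chain rule writes $\nabla f$ as a combination of the matrices $-\nabla x_i$, $\nabla y_{ij}$, and $\nabla(\nu^p)$, with coefficients in $[0,1]$. For queries of norm at most $C_02^n$, these matrices have nuclear norm $2^{O(np)}$, and $|f|\le2^{O(n)}$.

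The oracle rounds the coefficients and the value down to a grid of spacing $2^{-O(np)}$, fine enough that both errors are at most $2^{-n}$. Zero coefficients stay zero. The rounded numbers form a *reply string* of $O(NMnp)$ bits.

Team $k$ can reconstruct its reply from this string and the following data:

- its own columns of the query, which determine its part of $\nabla(\nu^p)$;
- its vectors $b_{kie}$, for the stages with nonzero coefficient;
- the set $S_{ij}$ and the vectors $(v_{ie})_{e\in S_{ij}}$, for the classes with nonzero coefficient.

**Step 4: a truncated run.** Treat the output as query $T+1$. We define an auxiliary run in which the stages open in order. Stage 1 opens at query 1. The next stage opens at query $t+1$ if round $t$ is a synchronization, or if the newest stage has been newest for $A$ queries. At most $1+P+\lfloor T/A\rfloor\le N$ stages open.

Let $t_i$ be the opening time of stage $i$. At query $t$, put $j_i=t-t_i+1$, which is at most $M$. The truncated oracle deletes the unopened stages from the outer maximum. For each open stage $i$, it deletes the classes $j>j_i$ from the inner maximum. It then rounds as in Step 3.

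Let $\bar y_i=\operatorname{avg}_{j\ge j_i}y_{ij}$. We claim that, with probability at least $0.97$, the following hold at every query of the truncated run with $\nu(X_t)\le12\zeta$.

(E1) For every open stage $i$ and every $j\ge j_i$, we have $|y_{ij}-\bar y_i|<\theta/2$.

(E2) For every unopened stage $i$ and every $j$, we have $|x_i|,|y_{ij}|<\tau/2$.

(E3) For the newest stage $i$,
$$\Big|\frac1{sE}\sum_k\sum_{e\notin S_{i1}\cup\dots\cup S_{iA}}\langle h_{kie},X_{kie}\rangle\Big|\le\frac\tau2.$$

*Proof of (E1).* Fix $t$ and $i$. Condition on all randomness except the partition of stage $i$. This fixes $t_i$, because no data of a stage are used before it opens. The query $X_t$ is then a function of the first $j_i-1$ classes.

Given these classes, each later class is a uniform subset of size $E/M$ of the remaining slots. Thus $y_{ij}$ is a sample mean, without replacement, with expectation $\bar y_i$. By (8), its variance is at most $(24\zeta)^2M/E$. Chebyshev's inequality and a union bound over $t,i,j$ give failure probability
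$$O\Big(TNM\cdot\frac{\zeta^2M}{E\theta^2}\Big)=O\Big(\frac{K\zeta^4T^7}n\Big).$$
This is at most $0.01$ when $C$ is large.

*Proof of (E2).* The event that stage $i$ is unopened at query $t$ is determined without the data of that stage. On this event, so is $X_t$. Each inner product in $x_i$ or $y_{ij}$ then has mean zero and variance at most $\|X_{kie}\|_2^2/n$. By Minkowski's inequality and (8), both averages have variance at most $(24\zeta)^2/n$. The total failure probability is $O(TNM\zeta^2/(n\tau^2))\le0.01$.

*Proof of (E3).* Fix $i$. Condition on the coins, the other stages, all sets $I_{kie}$, the partition of stage $i$, and the vectors $v_{ie}$ in its first $A$ classes. This fixes the run before query $t_i$.

If stage $i$ is newest at query $t$, then rounds $t_i,\dots,t-1$ contain no synchronization. Their replies use only the first $A$ classes of stage $i$. Call the reply strings and broadcasts of these rounds the *record*. Counting all choices of $t$ and all message lengths, there are at most $2^\beta$ possible records, where
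$$\beta=O(B+TNMnp).$$

By Step 3, team $k$'s part of $X_t$ is a function of the record and of $(b_{kie})_e$. Define this function to be zero on inconsistent inputs. Now fix a record, without conditioning on its occurrence. The value of the function is then independent of the signs of $h_{kie}$ outside the first $A$ classes.

Put $\beta'=\beta+\ln(200sN)$. Hoeffding's inequality gives
$$\Big|\sum_{e\notin S_{i1}\cup\dots\cup S_{iA}}\langle h_{kie},X_{kie}\rangle\Big|\le\Big(\frac{2\beta'}n\sum_e\|X_{kie}\|_2^2\Big)^{1/2}$$
except with probability $2e^{-\beta'}$. With probability at least $0.99$, this holds for all records, teams, and stages, and hence for the realized records. By Cauchy–Schwarz and (8), the left side of (E3) is then at most
$$24\zeta\sqrt{\frac{2\beta'}{nE}}\le\frac{24\zeta\sqrt{8sN\beta'}}n.$$

This is at most $\tau/2$ when $s\zeta^2N^3\beta'/n^2$ is below a small universal constant. The contribution of $B$ is small by hypothesis. The other terms contribute $O(K\zeta^3T^6p/n)=O(K\zeta^4T^7/n)$, which is also small. This proves the claim.

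**Step 5: the two runs agree.** Assume (E1)–(E3), and consider a query of the truncated run.

If $\nu>12\zeta$, the gate exceeds $4\nu+1$. It is then the only argument with positive weight, in both the full and the truncated function.

Suppose $\nu\le12\zeta$. For an open stage and $j>j_i$, (E1) gives
$$y_{ij}-2\theta j<(y_{ij_i}-2\theta j_i)-\theta.$$
By Lemma 3, all deleted classes have weight zero.

Now let $i$ be the newest stage, so that $j_i\le A$. Lemma 3 and (E1) give
$$F_i\ge y_{ij_i}-2\theta j_i-\frac\theta2-x_i\ge\bar y_i-x_i-\frac\tau4.$$
By (8), $\bar y_i$ differs from $\operatorname{avg}_{j\le M}y_{ij}$ by at most $48\zeta A/M$. By (8) and (E3),
$$\operatorname*{avg}_{j\le M}y_{ij}-x_i=\operatorname*{avg}_{k,e}\langle h_{kie},X_{kie}\rangle\ge-\frac\tau2-\frac{24\zeta A}M.$$
Since $72\zeta A/M\le\tau/4$, we obtain
$$F_i\ge-\tau.\tag{10}$$
For an unopened stage $l>i$, (E2) gives $F_l<\tau$. Therefore $F_l-3\tau l<(F_i-3\tau i)-\tau$, and this stage has weight zero.

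In both cases the full and truncated functions have the same value and the same coefficients. Their rounded replies agree. By induction on $t$, the true run equals the truncated run.

**Step 6: conclusion.** If $\nu(X_t)>12\zeta$, the gate gives $f(X_t)>0$. Otherwise, (10) shows that the argument of the newest stage is at least $-\tau-3\tau N\ge-0.04$. In either case $f(X_t)\ge-0.045$, and so
$$f(X_t)-f_\star\ge\tfrac15.$$

If $\|X_t\|\le\zeta$, then $\nu\le2\zeta$ and the gate is at most $-1$. Neither the gate nor the floor has weight, so $\nabla f(X_t)$ is a convex combination of the $\nabla F_i(X_t)$. By (9), $\langle\nabla f(X_t),X_\star\rangle=-\frac12$. When $\|X_\star\|\le C_0$, this gives
$$\|\nabla f(X_t)\|_*\ge\frac1{2C_0}.$$

All required events hold together with probability at least $0.96$. Hence some fixed choice of the data has $\|X_\star\|\le C_0$ and yields these conclusions with probability at least $0.9$ over the coins. Replace $f$ by
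$$X\mapsto\frac{LD^2}{C_0^2C_1\Theta}\,f\Big(\frac{C_0X}D\Big),$$
and rescale the oracle in the same way. The new function is $L$-smooth, has a minimizer of norm at most $D$, and has initial gap at most $LD^2/\Theta$. The oracle is admissible, and (a) and (b) follow. ∎

### B.8 Proof of Corollary 1

**Lower bound.** Let $c$ be the constant of Theorem 3, and put $s=\min\{K,\lfloor cn^2/B\rfloor\}$. If $s\ge2$, apply the theorem with $P=0$ and $\zeta=1$, and use
$$\frac1{1+T/s}\ge\frac{\min\{s,T\}}{2T}.$$
If $s<2$, then $\kappa(B)=O(1)$. View the protocol as a $(T,T,0)$-protocol and apply the theorem with $s=2$.

**Upper bound.** The output $0$ has error at most $LD^2/2$. Blockwise Muon has error $O(KLD^2/T)$, because oracle errors add at most $LD^2$ per step to (2). Neither method communicates.

It remains to implement Theorem 1 with $O(n^2\log^2n/s)$ bits for $1\le s\le K$. Choose units with $R=1$. Round every transmitted number to a multiple of $n^{-10}$.

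Use Lemma 1 with $\delta=n^{-4}$, so $\ell=O(\log n)$. The rounding error in each $y_j$ is at most $K\sqrt n\,n^{-10}$, which the lemma allows when $\|Y\|\ge1$. When $\|Y\|<1$, the monitor reports $\lambda<40$ and the loop stops correctly. There are at most $T(n+1)$ calls, so all succeed with probability at least $1/2$.

Let $\widetilde\Omega$ be the rounded gathered block. The slack in (5) gives $\|\widetilde\Omega\|_*\ge3Rr$. Thus Lemma 2 holds with $W$ replaced by $Y+V\widetilde\Omega$. This replacement is equivalent to changing $G_t$ by at most $n^{-8.5}/(\eta n)\le LR/(16T)$ in nuclear norm.

Together with the oracle error, the total gradient error is at most $LR/(8T)$. Since $\|Z_t-X_\star\|\le8R$, it adds at most $LR^2$ per step. The exact-gradient form of (7) therefore holds with $197$ in place of $196$. The error is $O(sLD^2/T)$, and $\operatorname{Cost}(T)\le2/s$.

Finally, $\|\nabla f(X_t)\|_*\le L\|X_t-X_\star\|\le8LR$ implies $\|W_t\|=O(n)$. Each transmitted number thus needs $O(\log n)$ bits. By (4) and $n\ge KT$, the total is $O(n^2\log^2n/s)$ bits.

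Take $s=\max\{1,Cn^2\log^2n/B\}$ when this is at most $K$. The method with the best guarantee among those available gives the stated bound. ∎

### B.9 Proof of Corollary 2

The dimension assumption gives $nT\le cn^2/(K(P+1)^3)$. The lower bound is therefore Theorem 3 with $s=K$ and $\zeta=1$.

For the upper bound, consider $P$ steps of Full Muon, with output $0$ if $P=0$. By (2), its error is $O(LD^2/(1+P))$. Running Blockwise Muon for $T$ steps gives error $O(KLD^2/T)$. In both cases, finite precision adds at most $LD^2$ per step to (2). The better of the two guarantees is $O(LD^2/(1+P+T/K))$. ∎
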